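# Full-Sampling Q(σ,λ): The Minimax Sampling Degree with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Q(σ,λ) interpolates between pure-expectation (σ = 0, Expected Sarsa) and full-sampling (σ = 1, Sarsa). In on-policy learning every σ has the same fixed point, and the existing variance theory favors σ = 0. We show that with linear function approximation along a trajectory, the worst-case ranking is reversed by a power of the horizon. Let $H=1/(1-\gamma)$ and $L=1/(1-\gamma\lambda)$. On every finite MDP with an irreducible, non-deterministic policy, the largest asymptotic variance over features and bounded rewards is $\Theta(H^2+(1-\sigma)^2H^3L)$. We find the exact leading constant for σ < 1. Thus Sarsa has the optimal order $H^2$, while Expected Sarsa has order $H^3$. We also prove a finite-sample separation, determine what remains of the gap with a bias feature, and give an estimator with the advantages of both extremes.

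## Introduction

Temporal difference (TD) learning of action values needs a value for the next state. Sarsa uses the action actually taken there, while Expected Sarsa averages over the policy. Q(σ) (De Asis et al. 2018) mixes the two through a *sampling degree* σ, and Q(σ,λ) (Yang et al. 2018) adds eligibility traces.

Yang et al. (2019) carry this family to linear function approximation with the algorithm GQ(σ,λ). In their control experiment the least variance occurs at neither extreme, but their theory concerns only convergence. This suggests a question: *with function approximation, which sampling degree estimates the fixed point most accurately?*

The existing answer is σ = 0. Van Seijen et al. (2009) show that an Expected Sarsa update has no more variance than a Sarsa update. Daley and Chan (2022) extend this to Q(σ), and conclude that σ gives no bias-variance trade-off on-policy. These results concern a single update. De Asis and Sutton (2018) observe empirically that multi-step expectation corrections can increase variance when the value estimates are inaccurate. General covariance bounds for TD learning along a trajectory are also known (Mou et al. 2021; Duan and Wainwright 2022), but they do not compare sampling degrees.

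In this paper, we determine the worst-case variance for every σ, and find that the single-update answer is misleading. The action sampled in one update is reused in the next, so a large part of Sarsa's noise telescopes. Taking the expectation removes one term of each cancelling pair and leaves the other. On every MDP covered by our assumptions, this costs a factor of order $HL$ in the worst case over features.

Furthermore, we show that the gap appears at finite sample sizes and in the error against the true value function. A bias feature reduces the gap but, with long traces, does not remove it. Finally, we give an estimator that matches σ = 0 when the features are exact and has the optimal worst-case order.

Several ingredients come from earlier work. Conditioning is known to increase variance in some Markov chain Monte Carlo schemes (Geyer 1995; Delmas and Jourdain 2009). Lazaric, Ghavamzadeh, and Munos (2012) exploit the pathwise structure of least-squares TD. Our energy estimates follow the Dirichlet-form view of Ollivier (2018) and Liu and Olshevsky (2021). The special role of constant functions as γ → 1 appears in Tsitsiklis and Van Roy (2002), Devraj and Meyn (2022), and Naik et al. (2024). The order $H^2$ for mixing tabular MDPs appears in Wang, Blanchet, and Glynn (2023). To our knowledge, the dependence of the horizon exponent on σ is new.

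## Background and Notations

We consider a finite MDP in which the behavior and target policies are both π. Let $Z_k=(S_k,A_k)$, with values in the set of pairs having $\pi(a|s)>0$. Let $P$ be its transition matrix and $r$ the mean reward. The feature map $\phi$ takes values in $\mathbb R^p$, has matrix $\Phi$, and spans the function space $\mathcal Q$.

**Assumption 1.** The chain $Z_k$ is irreducible and starts from its stationary distribution ξ. Given $Z_k$, the reward $R_{k+1}\in[-1,1]$ is drawn independently of everything else. The features are linearly independent.

This assumption holds throughout. For a function $f$ of state-action pairs, write
$$f_k=f(Z_k),\qquad \langle f,g\rangle=\sum_z\xi(z)f(z)g(z),\qquad \bar f=\langle f,1\rangle,\qquad \tilde f=f-\bar f .$$
The associated norm is $\|f\|$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the root mean square of a random variable. For $\gamma\in(0,1)$ and $\lambda,\sigma\in[0,1]$, set
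$$\nu=\gamma\lambda,\qquad H=\frac1{1-\gamma},\qquad L=\frac1{1-\nu},\qquad 1\le L\le H.$$

The *advantage operator* is
$$Df(s,a)=f(s,a)-\sum_b\pi(b|s)f(s,b).$$
It is an orthogonal projection with $D1=0$ and $PD=0$. The variable $(Df)_{k+1}$ has mean zero given everything observed before $A_{k+1}$.

### Q(σ,λ) and Its Estimators

The trace is $e_k=\nu e_{k-1}+\phi_k$, with $e_{-1}=0$. The TD error of a function $g$ is
$$\delta_k^\sigma(g)=R_{k+1}+\gamma g_{k+1}-g_k-\gamma(1-\sigma)(Dg)_{k+1}.\tag{1}$$

**Semi-gradient method.** The update is $\theta_{k+1}=\theta_k+\alpha_k\delta_ke_k$, where $\delta_k=\delta_k^\sigma(\Phi\theta_k)$.

**GQ(σ,λ).** In our notation, the update equations of Yang et al. (2019) are
$$\begin{aligned}
v_k&=[(1-\lambda)\phi_{k+1}-(1-\sigma)(D\phi)_{k+1}]e_k^\top,\\
\theta_{k+1}&=\theta_k+\alpha_k(\delta_ke_k-\gamma v_k\omega_k),\\
\omega_{k+1}&=\omega_k+\beta_k(\delta_ke_k-\phi_k\phi_k^\top\omega_k).
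\end{aligned}$$

**Least-squares method.** Write $\frac1n\sum_{k<n}e_k\delta_k^\sigma(\Phi\theta)=\hat b-\hat A\theta$. The estimate is $\hat A^{-1}\hat b$, or $0$ if $\hat A$ is singular. When $\hat A$ is invertible, it minimizes the empirical mean squared projected Bellman error.

### The Common Fixed Point

Let $\Xi=\operatorname{diag}\xi$, and define
$$T=(I-\nu P)^{-1}(I-\gamma P),\qquad A=\Phi^\top\Xi T\Phi,\qquad M=\Phi^\top\Xi\Phi .$$
The matrix $A$ is the on-policy $-A_\sigma$ of Yang et al. (2019). Its symmetric part is positive definite (Tsitsiklis and Van Roy 1997; Lemma 1 below). The TD fixed point $q=\Phi\theta^*$ is determined by
$$\langle f,Tq\rangle=\langle f,(I-\nu P)^{-1}r\rangle\qquad\text{for all }f\in\mathcal Q.\tag{2}$$
It does not depend on σ, so sampling degrees can be compared by variance alone.

## Q(σ,λ) along a Trajectory

In this section, we identify the variance shared by the three estimators and show why the single-update comparison fails.

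### Variance Analysis

**Proposition 1.** *Let $N_n=\sum_{k<n}e_k\delta_k^\sigma(q)$. The limit $\Gamma_\sigma=\lim_n\mathbb E[N_nN_n^\top]/n$ exists. Let $\hat\theta_n$ be the least-squares estimate, or the average $\frac1n\sum_{k<n}\theta_k$ of the semi-gradient or GQ(σ,λ) iterates. For the iterates, use a deterministic initial point and*
$$\alpha_k=\alpha_0(k+1)^{-\kappa},\qquad \beta_k=\eta\alpha_k,\qquad \tfrac12<\kappa<1,\quad \alpha_0,\eta>0.$$
*Then*
$$\sqrt n(\hat\theta_n-\theta^*)\Rightarrow\mathcal N(0,\Sigma_\sigma),\qquad \Sigma_\sigma=A^{-1}\Gamma_\sigma A^{-\top}.$$

*Proof.* See Appendix B. ∎

We call
$$V_\sigma=\operatorname{tr}(M\Sigma_\sigma)$$
the *asymptotic variance*. It is the mean of the limit law of $n\|\Phi\hat\theta_n-q\|^2$, and it depends on the features only through $\mathcal Q$.

Suppose the true value function $q^\pi$ lies in $\mathcal Q$. Then $q=q^\pi$, and $\delta_k^\sigma(q)=\delta_k^0(q)+\gamma\sigma(Dq)_{k+1}$ is a sum of two conditionally orthogonal martingale differences. Hence, with the stationary trace,
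$$\Gamma_\sigma=\Gamma_0+\gamma^2\sigma^2\,\mathbb E[e_ke_k^\top(Dq)_{k+1}^2]\succeq\Gamma_0.\tag{3}$$
This is the argument of van Seijen et al. and of Daley and Chan. If $q^\pi\notin\mathcal Q$, the TD errors are no longer martingale differences, and their correlations matter.

### A Counter Example

Take a nonzero function ψ with $D\psi=\psi$. One exists whenever π is not deterministic. Then $\bar\psi=0$, $T\psi=\psi$, and the $\psi_k$ are martingale differences. For $y\in[\frac12,1)$, use a constant reward and a single feature:
$$R\equiv1,\qquad \phi=1+\psi,\qquad \|\psi\|^2=\frac LH\cdot\frac{1-y}{y}.\tag{4}$$
Then $A=L/(Hy)$ and $\theta^*=Hy$, so
$$\delta_k^\sigma(q)=1-y-Hy(\psi_k-\gamma\sigma\psi_{k+1}).$$
Replacing $e_k$ by the stationary trace $L+x_k$, where $x_k=\sum_{j\ge0}\nu^j\psi_{k-j}$, changes $N_n$ by a bounded amount. Also $\sum_{k<n}x_k=L\sum_{k<n}\psi_{k+1}+O(1)$ and $H(1-\gamma\sigma)=1+\gamma(1-\sigma)H$. Therefore, as $n\to\infty$,
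$$\begin{aligned}
N_n={}&-L\,[2y-1+\gamma(1-\sigma)Hy]\sum_{k<n}\psi_{k+1}\\
&+\sum_{k<n}\big[L(1-y)-Hy\,x_k(\psi_k-\gamma\sigma\psi_{k+1})\big]+O(1).
\end{aligned}\tag{5}$$

Now take one state, two equally likely actions, and $y=\frac12$. The feature values are $1\pm\sqrt{L/H}$. Since $x_k\psi_k=L/H+\nu x_{k-1}\psi_k$, Eq. (5) becomes
$$N_n=\frac{\gamma H}{2}\sum_{k<n}[(\sigma-\lambda)x_k-(1-\sigma)L]\,\psi_{k+1}+O(1).$$
Using $\mathbb Ex_k=0$ and $\mathbb Ex_k^2=L^2/(H(1+\nu))$, we obtain
$$\Sigma_\sigma=\frac{\gamma^2H^2L}{16}\left[(1-\sigma)^2H+\frac{(\sigma-\lambda)^2}{1+\gamma\lambda}\right].\tag{6}$$

At λ = 0, the ratio $\Sigma_0/\Sigma_1$ is exactly $H$. For example, with γ = 0.99 and feature values 1.1 and 0.9, Expected Sarsa has 100 times the asymptotic variance of Sarsa. For every λ < 1, the minimizer of (6) lies strictly between λ and 1, so an intermediate σ beats both extremes.

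## The Minimax Sampling Degree

We now show that the horizon factor in this example is the largest possible, and that no choice of features forces it on Sarsa.

### Objective Function

Fix the transition law and the policy. Define
$$W_\sigma(\gamma,\lambda)=\sup V_\sigma,$$
where the supremum is over all feature maps, of any dimension, and all reward distributions allowed by Assumption 1.

Our upper bounds use two constants. The *relaxation time* τ and the *centered leverage* $K$ are the least numbers, both at least 1, such that
$$\|\tilde f\|^2\le\tau\langle f,(I-P)f\rangle\ \text{ for all }f,\qquad
\|\tilde f\|_\infty\le K\|\tilde f\|\ \text{ for all }f\in\mathcal Q .$$
Irreducibility makes τ finite. We put $\rho=1-1/\tau$.

Every feature map satisfies $K^2\le1/\min_z\xi(z)$. Also $p\le K^2+1$: an orthonormal basis $(g_i)$ of the centered features satisfies $\sum_ig_i(z)^2\le K^2$, and we can average over $z$.

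We write $X\lesssim Y$ if $X\le CY$, where $C$ is a fixed polynomial in τ and $K$. In particular, $C$ does not depend on γ, λ, σ or $n$.

### Derivation of the Leading Term

Define the *energy* $\mathcal E(f)=\langle f,Tf\rangle$.

**Lemma 1.** *For every $f$:*

(a) $\mathcal E(f)=\frac LH\bar f^2+\mathcal E(\tilde f)\ge\frac LH\|f\|^2$.

(b) $\mathcal E(\tilde f)\ge\frac{1-\gamma\rho}{1-\nu\rho}\|\tilde f\|^2\ge\frac1\tau\|\tilde f\|^2$.

(c) $\mathcal E(\tilde f)\ge\frac{\gamma+\nu}{2}\|Df\|^2$.

Let $U\in\mathcal Q$ be the TD fixed point for the constant reward 1. It is the approximation that the features give to the constant value $H$.

**Lemma 2.** *Put $y=\bar U/H$ and $q'=q-\bar rU$. Then:*

(a) $\mathcal E(q)\le HL$ and $\|q\|\le H$. *The same holds for $U$.*

(b) $y\in[0,1]$ and $\mathcal E(\tilde U)=HL\,y(1-y)$.

(c) $\|\tilde q'\|\le\tau$ and $\mathcal E(\tilde q')\le\tau/(1-\nu\rho)$.

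*Proof of Lemmas 1 and 2.* See Appendix C. ∎

The next lemma is the main estimate. The mean of the normalized trace can be of order $H$, and a TD error can be of order $\sqrt{HL}$. The lemma shows that their product accumulates only through the expectation correction in (1).

**Lemma 3.** *Let $f,g\in\mathcal Q$ satisfy $\mathcal E(f)\le H/L$ and $\mathcal E(g)\le HL$. Put $x_k=\sum_{j=0}^k\nu^jf_{k-j}$ and $\varepsilon=(I-\nu P)^{-1}r-Tg$. For every $n\ge1$,*
$$\sum_{k<n}x_k\delta_k^\sigma(g)=n\langle f,\varepsilon\rangle-\gamma(1-\sigma)L\bar f\sum_{k=1}^n(1-\nu^k)(Dg)_k+\mathrm{Rem}_n,$$
*where*
$$\|\mathrm{Rem}_n\|_2\lesssim H\left[\big(1+(1-\sigma)\sqrt L\big)\sqrt n+\sqrt{HL}\right].$$

**Proposition 2.** *For every instance,*
$$\Big|\sqrt{V_\sigma}-\gamma(1-\sigma)\,|\bar r|\,\|U\|\,\|DU\|\Big|\lesssim H\big(1+(1-\sigma)\sqrt L\big).$$
*In particular, $V_1\lesssim H^2$.*

*Proof of Lemma 3 and Proposition 2.* See Appendix D. ∎

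Under a constant reward all actions are equally good, so $DU$ is a spurious advantage created by the features. The expectation correction turns it into noise.

### Worst-Case Analysis

We need one more assumption, without which σ has no effect.

**Assumption 2.** The policy π is not deterministic.

Define
$$\Lambda(\gamma,\lambda)=\max_{\bar f=0,\ f\ne0}\frac{\|Df\|^2}{\mathcal E(f)}.$$
For λ < 1, Lemma 1(b) shows that Λ extends continuously to γ = 1. Taking $f=Df\neq0$ and using Lemma 1(c) gives
$$1\le\Lambda(1,\lambda)\le\frac2{1+\lambda}.\tag{7}$$

**Theorem 1 (Worst-case variance).** *Under Assumptions 1 and 2, there is a constant $C$, depending only on τ and $\min_z\xi(z)$, such that for all γ, λ and σ,*
$$\max\Big\{H^2,\ \tfrac{27}{256}\gamma^2(1-\sigma)^2H^3L\Big\}\le W_\sigma\le C\big[H^2+(1-\sigma)^2H^3L\big].\tag{8}$$
*For fixed σ and λ,*
$$\lim_{\gamma\to1}\frac{W_\sigma}{H^3L}=
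\begin{cases}\frac{27}{256}\,\Lambda(1,\lambda)\,(1-\sigma)^2,&\lambda<1,\\[3pt]
\frac4{27}\,(1-\sigma)^2,&\lambda=1.\end{cases}\tag{9}$$

*Proof.* We proceed in four steps.

**Step 1: (The lower bound $H^2$).** Take $\phi\equiv1$ and independent fair rewards $\pm1$. Then $\theta^*=0$, $A=L/H$ and $\Gamma_\sigma=L^2$. Hence $V_\sigma=H^2$.

**Step 2: (The lower bound depending on σ).** Use (4) with $y=\frac34$, once with ψ and once with $-\psi$. The first sum in (5) changes sign, and the second does not. By the parallelogram identity, at least one of the two choices has
$$\Gamma_\sigma\ge L^2[2y-1+\gamma(1-\sigma)Hy]^2\|\psi\|^2\ge\gamma^2(1-\sigma)^2HL^3y(1-y).$$
Since $M\ge1$ and $A=L/(Hy)$, that choice has
$$V_\sigma\ge\gamma^2(1-\sigma)^2H^3L\,y^3(1-y),$$
and $y^3(1-y)=27/256$.

**Step 3: (The upper bound).** Lemmas 1 and 2 give $\|U\|\le H$ and $\|DU\|^2\le\|\tilde U\|^2\le\tau HL$. Apply Proposition 2 and $K^2\le1/\min\xi$. This completes (8).

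**Step 4: (The exact constant).** The error term in Proposition 2 is $o(\sqrt{H^3L})$, uniformly over features and rewards. Also $|\bar r|\le1$, with equality for $R\equiv1$. So it suffices to maximize $\|U\|^2\|DU\|^2$. By Lemma 2(b),
$$\|DU\|^2\le\Lambda(\gamma,\lambda)\,HL\,y(1-y).$$
Equality is attainable for each $y\in(0,1)$. Indeed, take a maximizer ψ in the definition of Λ, scale it so that $\mathcal E(\psi)=\frac LH\frac{1-y}y$, and set $\phi=1+\psi$. Then $U=Hy\phi$.

If λ < 1, then $L$ is bounded and $\|U\|^2=H^2y^2+O(H)$ uniformly. The maximum of $y^3(1-y)$ is $27/256$.

If λ = 1, then $T=I$, $L=H$ and Λ = 1. Lemma 2(b) gives $\|U\|^2=H^2y$, and the maximum of $y^2(1-y)$ is $4/27$. This proves (9). ∎

The problem in Step 1 is to estimate $H$ times the mean of a coin, for which $H^2$ is the Cramér–Rao bound. Thus Sarsa(λ) has the minimax order in the horizon. By (8), Q(σ,λ) has this order as γ → 1 **if and only if**
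$$1-\sigma=O\big(\sqrt{(1-\gamma)(1-\gamma\lambda)}\big).$$
By (7), the leading constant for a fixed σ < 1 varies by at most a factor of two across all MDPs.

It matters that the policy is fixed as γ → 1, or more generally that τ and $K$ stay bounded. Consider one state, $R\equiv1$, λ = 0, and two actions with probabilities $\gamma,1-\gamma$ and feature values $1,0$. Here $\theta^*=1/(1-\gamma^2)$ and the noise is $\gamma\sigma\theta^*\phi_k(\phi_{k+1}-\gamma)$. Hence $\Sigma_\sigma=\gamma^2\sigma^2H^3/(1+\gamma)^4$, and expectation wins. In this example $K^2$ is of order $H$, so the dependence on $K$ cannot be dropped.

### Finite-Sample Analysis

An asymptotic variance might matter only for very large $n$, or be hidden by approximation error. The next theorem shows that the separation survives both concerns. Let $\hat q_\sigma$ be the least-squares value estimate from $n$ transitions.

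**Theorem 2.** (a) *For all $n\ge1$ and $t\in(0,1]$,*
$$\Pr\big(\|\hat q_\sigma-q\|>tH\big)\lesssim\frac1{t^2}\left[\frac{1+(1-\sigma)^2HL}{n}+\frac{HL}{n^2}\right].$$

(b) *Fix an MDP and policy satisfying Assumptions 1 and 2, and fix λ and σ < 1. Let γ → 1 and choose $n$ with $\sqrt{HL}\ll n\ll HL$. There are one-dimensional feature maps, depending on γ and $n$, such that with $R\equiv1$,*
$$\frac{\|\hat q_1-q^\pi\|}{\|q^\pi\|}\to0,\qquad \frac{\|\hat q_\sigma-q^\pi\|}{\|q^\pi\|}\to1\qquad\text{in probability.}$$

*Proof.* See Appendix E. ∎

In part (b), Sarsa recovers the true value function. On the same data, the estimate with σ < 1 is asymptotically no better than zero.

## Reducing the Cost of Expectation

### A Bias Feature

If $1\in\mathcal Q$, as with tile coding, then $U=H$ and the leading term of Proposition 2 vanishes. The relaxation time then takes over the role of the horizon. Put
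$$\ell=\frac1{1-\lambda\rho},\qquad\text{so that}\qquad \tfrac12\min\{\tau,\tfrac1{1-\lambda}\}\le\ell\le\min\{\tau,\tfrac1{1-\lambda}\}.$$

**Theorem 3.** *Fix λ < 1. If $1\in\mathcal Q$, the limit $V_\sigma^\infty=\lim_{\gamma\to1}V_\sigma/H^2$ exists. Over all such instances with relaxation time τ,*
$$\tfrac14\,\tau\,[1+(1-\sigma)^2\ell]\le\sup V_\sigma^\infty\le4\,\tau\,[1+(1-\sigma)^2\ell].$$

*Proof.* **Step 1: (The limit).** Choose an orthonormal basis of $\mathcal Q$ whose first element is 1. Then $A$ is block diagonal. Its first block is $L/H$, and the inverse of its second block has norm at most τ by Lemma 1(b). We have $\bar q=H\bar r$, and $\tilde q$ converges as γ → 1.

The traces and TD errors are bounded uniformly in γ, and so are the martingale differences constructed in Appendix A. The second block therefore contributes $O(1)$ to $V_\sigma$.

By telescoping, the first coordinate of $A^{-1}N_n$ is, up to a term bounded in $n$,
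$$H\sum_{k<n}\big[R_{k+1}-\bar r-\tilde q_k/H-\gamma(1-\sigma)(Dq)_{k+1}\big].$$
Thus $V_\sigma^\infty$ is the long-run variance of
$$R_{k+1}-(1-\sigma)(Dq)_{k+1},\tag{10}$$
with $Dq$ taken at its limit.

**Step 2: (The upper bound).** By Appendix A, the long-run variance of the rewards is at most $1-\|r\|^2+2\tau\|\tilde r\|^2\le2\tau$. Since $\tilde q=\tilde q'$, Lemmas 1(c) and 2(c) give $\|Dq\|^2\le2\tau\ell$ in the limit. Apply $(a+b)^2\le2a^2+2b^2$ to the centered partial sums of (10).

**Step 3: (The lower bound).** Let the state $s=\pm1$ flip with probability $1/(2\tau)$, independently of a uniform action $a=\pm1$. The orthonormal functions $1,s,a,sa$ have eigenvalues $1,\rho,0,0$ under $P$, so the relaxation time is τ.

Use the reward $s$ and the features $1$ and $s+a\sqrt{\ell/\tau}$. At γ = 1, the second equation of (2) is $(2\ell/\tau)\theta_2=\ell$. Hence $Dq=a\sqrt{\tau\ell}/2$, and (10) gives
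$$V_\sigma^\infty=2\tau-1+\tfrac14(1-\sigma)^2\tau\ell.\qquad∎$$

So a bias feature restores the optimal order for one-step Expected Sarsa. With long traces, pure-expectation still loses a factor of order $\min\{\tau,1/(1-\lambda)\}$.

### A Decoupled Estimator

The last term of (1) has mean zero whichever function is used in it. It can therefore use a different function from the one being learned, as in the martingale control variates of Henderson and Glynn (2002). Theorem 3 indicates which function to choose.

**Algorithm 1.**

1. Compute the least-squares estimate $\hat q^\circ$ with σ = 1 and λ = 0 on the space $\mathcal Q+\mathbb R1$.
2. With the original features and λ, solve for θ in
$$\sum_{k<n}e_k\big[\delta_k^1(\Phi\theta)-\gamma(D\hat q^\circ)_{k+1}\big]=0 .$$

**Theorem 4.** *Algorithm 1 is asymptotically normal around the same $\theta^*$. Let $\Sigma^\circ$ be its asymptotic covariance and $V^\circ=\operatorname{tr}(M\Sigma^\circ)$.*

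(a) *If $q^\pi\in\mathcal Q$, then $\Sigma^\circ=\Sigma_0\preceq\Sigma_\sigma$ for every σ.*

(b) *For every instance, $V^\circ\lesssim H^2$.*

(c) *If $1\in\mathcal Q$ and λ < 1 is fixed, then $\lim_{\gamma\to1}V^\circ/H^2\le8\tau$.*

*Proof.* Let $q^\circ$ be the limit of $\hat q^\circ$. The martingale $\sum_{k<n}e_k(D\phi)_{k+1}^\top$ is $O_P(\sqrt n)$. Replacing $\hat q^\circ$ by $q^\circ$ therefore changes the estimating equation by $o_P(\sqrt n)$. Appendix B now applies with the noise $e_k[\delta_k^1(q)-\gamma(Dq^\circ)_{k+1}]$.

In case (a), $q^\circ=q=q^\pi$. The noise is then that of σ = 0, and (3) applies.

In general, Lemmas 1(c) and 2(c), applied with λ = 0 on the enlarged space, give $\gamma^2\|Dq^\circ\|^2\le2\tau$. In an orthonormal basis, $|A^{-1}e_k|\lesssim H$ by Appendix D. The correction is a martingale, so $\sqrt{V^\circ}\lesssim\sqrt{V_1}+H\lesssim H$. This proves (b).

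For (c), repeat Steps 1 and 2 of Theorem 3 with $Dq^\circ$ in place of $(1-\sigma)Dq$. ∎

## Conclusions

We have determined how the sampling degree affects the worst-case variance of Q(σ,λ) and GQ(σ,λ) with linear function approximation. Pure-expectation is best when the features represent the value function exactly. Over all features on a fixed MDP, it loses a factor of order $1/((1-\gamma)(1-\gamma\lambda))$, while full-sampling has the optimal order. Computing the expectation correction from a separate one-step estimate gives both guarantees.

These results concern on-policy evaluation. They do not cover off-policy learning or the control experiments of Yang et al. (2019), where σ can also move the fixed point. We have not optimized the dependence on τ and $K$ hidden in $\lesssim$.

## Appendix A: Two Decompositions

Martingales are taken with respect to the history $\mathcal F_k$ of $(Z_j,R_j)_{j\le k}$. For centered $f$ and $c\in[0,1]$, we have $\langle f,(I-cP)f\rangle\ge(1-c\rho)\|f\|^2$. Hence, on centered functions,
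$$\|(I-cP)^{-1}\|\le\frac1{1-c\rho}\le\tau.\tag{11}$$

**Functions of the chain.** Given $w$, let $h$ be the centered solution of $(I-P)h=\tilde w$. Then
$$w_k=\bar w+[h_{k+1}-(Ph)_k]+h_k-h_{k+1}.\tag{12}$$
The bracket is a martingale difference with variance
$$\|h\|^2-\|Ph\|^2=2\langle h,\tilde w\rangle-\|\tilde w\|^2\le2\tau\|\tilde w\|^2.$$
This gives a standard bound (compare Chatterjee 2023):
$$\Big\|\sum_{k<n}\tilde w_k\Big\|_2\le\min\{n,\sqrt{2\tau n}+2\tau\}\,\|\tilde w\|\le4\sqrt{\tau n}\,\|\tilde w\|.\tag{13}$$

**Products with a trace.** Let $F_k$ be a bounded function of $(Z_k,R_{k+1},Z_{k+1})$, with conditional mean $\hat F(Z_k)$. Put $\varepsilon=(I-\nu P)^{-1}\hat F$. Then $m_{k+1}=F_k+\nu\varepsilon_{k+1}-\varepsilon_k$ is a martingale difference. For a trace $x_k=\nu x_{k-1}+f_k$, substitution gives
$$x_kF_k=x_km_{k+1}+f_k\varepsilon_k+\nu x_{k-1}\varepsilon_k-\nu x_k\varepsilon_{k+1}.\tag{14}$$

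Call a sequence *regular with mean $c$* if it has the form $c+d_{k+1}+u_k-u_{k+1}$, where $d$ is a bounded martingale difference sequence and $u$ is bounded and adapted. By (12) and (14), $w_k$ is regular with mean $\bar w$, and $x_kF_k$ is regular with mean $\langle f,\varepsilon\rangle$.

## Appendix B: Proof of Proposition 1

We follow the averaging argument of Polyak and Juditsky (1992).

**Step 1: (The noise).** By Appendix A and (2), $e_k\delta_k^\sigma(q)$ is regular with mean zero. Its martingale part differs by $O(\nu^k)$ from the stationary ergodic one obtained with the stationary trace.

Sums of stationary ergodic square-integrable martingale differences, divided by $\sqrt n$, converge in law to a centered normal with the covariance of one difference (Billingsley 1961). So $\Gamma_\sigma$ exists and $N_n/\sqrt n\Rightarrow\mathcal N(0,\Gamma_\sigma)$.

The summands of $\hat A$ are regular with mean $A$, so $\hat A\to A$ in probability. The identity $\hat\theta_n-\theta^*=\hat A^{-1}N_n/n$ proves the least-squares case.

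**Step 2: (The mean dynamics).** Both iterative methods have the form
$$z_{k+1}=z_k+\alpha_k(Y_k-G_kz_k),$$
where $Y_k$ is regular with mean zero and $G_k$ is regular with some mean $G$.

For the semi-gradient method, $z=\theta-\theta^*$, $Y_k=e_k\delta_k^\sigma(q)$ and $G=A$.

For GQ(σ,λ), the sequence $\gamma v_k$ has mean $M-A^\top$. Thus $z=(\theta-\theta^*,\omega)$ and
$$Y_k=\begin{pmatrix}e_k\\ \eta e_k\end{pmatrix}\delta_k^\sigma(q),\qquad G=\begin{pmatrix}A&M-A^\top\\ \eta A&\eta M\end{pmatrix}.$$
Along $\dot z=-Gz$, the variable $\chi=\theta-\theta^*-\omega/\eta$ satisfies
$$\dot\chi=A^\top\omega,\qquad\dot\omega=-\eta A\chi-(A+\eta M)\omega.$$
The derivative of $\eta|\chi|^2+|\omega|^2$ is $-2\omega^\top(A+\eta M)\omega$, and $\omega\equiv0$ forces $\chi=0$. By LaSalle's principle, $-G$ is Hurwitz.

In both cases, the θ-component of $G^{-1}\sum_{k<n}Y_k$ is $A^{-1}N_n$.

**Step 3: (Averaging).** Write
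$$Y_k=d_{k+1}+u_k-u_{k+1},\qquad G_k=G+B_{k+1}+J_k-J_{k+1},$$
and set $z'_k=z_k+\alpha_k(u_k-J_kz_k)$. Since $\alpha_k-\alpha_{k+1}=o(\alpha_k^2)$,
$$z'_{k+1}-z'_k=\alpha_k(-Gz_k+d_{k+1}-B_{k+1}z_k)+O\big(\alpha_k^2(1+|z_k|)\big).\tag{15}$$
Choose $Q\succ0$ with $G^\top Q+QG=I$, and put $a_k=\mathbb E[z_k'^\top Qz'_k]$. For large $k$, Eq. (15) gives $a_{k+1}\le(1-c\alpha_k)a_k+C\alpha_k^2$ with $c>0$. Induction yields $a_k=O(\alpha_k)$, and hence $\mathbb E|z_k|^2=O(\alpha_k)$.

Divide (15) by $\alpha_k$ and sum over $k<n$. In root mean square:

- the left side is $O(n^{\kappa/2})$, by summation by parts;
- the martingale $\sum B_{k+1}z_k$ is $O(n^{(1-\kappa)/2})$;
- the remainder is $O(n^{1-\kappa})$.

All three are $o(\sqrt n)$. Thus $G\sum_{k<n}z_k=\sum_{k<n}Y_k+o_P(\sqrt n)$, and Step 1 completes the proof. ∎

## Appendix C: Proof of Lemmas 1 and 2

**Lemma 1.** The operator $T$ preserves centered functions, and $T1=(L/H)1$. This gives the equality in (a). Moreover,
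$$T=I-(\gamma-\nu)P(I-\nu P)^{-1}.$$
Since $\|P\|\le1$, the subtracted operator has norm at most $(\gamma-\nu)L=1-L/H$. This gives the inequality in (a).

For centered $f$,
$$\langle f,P(I-\nu P)^{-1}f\rangle\le\frac{\rho}{1-\nu\rho}\|f\|^2.$$
For ν = 0 this follows from the definition of τ. For ν > 0 it follows from (11) and $\nu P(I-\nu P)^{-1}=(I-\nu P)^{-1}-I$. Substitution proves (b).

For (c), let $x_k=\sum_{j\ge0}\nu^j\tilde f_{k-j}$ be the stationary trace. Since $\tilde f_k=x_k-\nu x_{k-1}$,
$$\mathcal E(\tilde f)=\mathbb E[x_k(\tilde f_k-\gamma\tilde f_{k+1})]=(1-\gamma)(1-\nu)\,\mathbb Ex_k^2+\frac{\gamma+\nu}2\,\mathbb E(x_{k+1}-x_k)^2.$$
Given the past and $S_{k+1}$, the conditional variance of $x_{k+1}-x_k$ has mean $\|Df\|^2$. This proves (c). ∎

**Lemma 2.** Take $f=q$ in (2). With Lemma 1(a),
$$\tfrac LH\|q\|^2\le\mathcal E(q)\le L\|q\|,$$
which proves (a).

For the reward 1, Eq. (2) gives $\mathcal E(U)=L\bar U=HLy$. Subtracting $\frac LH\bar U^2=HLy^2$ gives the formula in (b). Its nonnegativity forces $y\in[0,1]$.

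The function $q'$ solves (2) with the reward $\tilde r$, and $\|\tilde r\|\le1$. By Lemma 1(b) and (11),
$$\frac{1-\gamma\rho}{1-\nu\rho}\|\tilde q'\|^2\le\mathcal E(\tilde q')\le\mathcal E(q')=\langle\tilde q',(I-\nu P)^{-1}\tilde r\rangle\le\frac{\|\tilde q'\|}{1-\nu\rho}.$$
Hence $\|\tilde q'\|\le1/(1-\gamma\rho)\le\tau$, and (c) follows. ∎

## Appendix D: Proof of Lemma 3 and Proposition 2

**Lemma 3.** Lemma 1 and the definition of $K$ give
$$L|\bar f|\le H,\qquad\|g\|\le H,\qquad\|\tilde f\|_\infty\lesssim\sqrt{H/L},\qquad\|\tilde g\|_\infty\lesssim\sqrt{HL}.$$
Split the trace as
$$x_k=L\bar f(1-\nu^{k+1})+\tilde x_k,\qquad|\tilde x_k|\le L\|\tilde f\|_\infty\lesssim\sqrt{HL},\tag{16}$$
where $\tilde x$ is the trace of $\tilde f$. Split the TD error as $\delta_k^1(g)-\gamma(1-\sigma)(Dg)_{k+1}$.

The product of the first part of (16) with the second part of the TD error gives the explicit sum in the lemma. We estimate the other three products in root mean square.

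**Step 1: (Mean trace and Sarsa error).** Write
$$\delta_k^1(g)=w_k+\gamma(\tilde g_{k+1}-\tilde g_k),\qquad w_k=R_{k+1}-g_k/H.$$
Here $\|w_k\|_2\le2$ and $\mathbb Ew_k=\bar\varepsilon/L$. Apply (13) to $r-g/H$, and note that $R_{k+1}-r_k$ is a martingale difference. Since $\sum_k\nu^{k+1}\le L$,
$$\Big\|\sum_{k<n}(1-\nu^{k+1})w_k-\frac{n\bar\varepsilon}{L}\Big\|_2\lesssim\sqrt n+L.$$
The weights $1-\nu^{k+1}$ are monotone and lie in $[0,1]$. Summation by parts gives the cancellation
$$\Big|\sum_{k<n}(1-\nu^{k+1})(\tilde g_{k+1}-\tilde g_k)\Big|\le2\|\tilde g\|_\infty\lesssim\sqrt{HL}.$$
Multiply by $L\bar f$ and use $L\le\sqrt{HL}$. This product sums to $n\bar f\bar\varepsilon$, with error $\lesssim H(\sqrt n+\sqrt{HL})$.

**Step 2: (Centered trace and Sarsa error).** Eq. (14) with $F_k=\delta_k^1(g)$ gives
$$\sum_{k<n}\tilde x_k\delta_k^1(g)=\sum_{k<n}\tilde x_km_{k+1}+\sum_{k<n}\tilde f_k\varepsilon_k-\nu\tilde x_{n-1}\varepsilon_n.\tag{17}$$
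Since $\|T\|\le2$,
$$\|\varepsilon\|\le L+\tfrac LH|\bar g|+2\|\tilde g\|\lesssim\sqrt{HL}.$$
Hence $\|\tilde f\varepsilon\|\lesssim H$. By (13), the second sum on the right of (17) is $n\langle\tilde f,\varepsilon\rangle$, with error $\lesssim H\sqrt n$. The last term is $\lesssim HL\le H\sqrt{HL}$.

For the first sum, $m_{k+1}$ equals $R_{k+1}+\zeta_{k+1}$ minus its conditional mean, where
$$\zeta=\gamma g+\nu\varepsilon=(I-\nu P)^{-1}[\nu r+(\gamma-\nu)g].$$
Using (11) and $\gamma-\nu\le1/L$,
$$\|m_{k+1}\|_2\le1+\|\tilde\zeta\|\le1+\tau\big(1+\|\tilde g\|/L\big)\lesssim\sqrt{H/L}.$$
By (16), the martingale in (17) is therefore $\lesssim H\sqrt n$.

**Step 3: (Centered trace and expectation correction).** Let $X_j$ be the sum of the last $\min\{j,k+1\}$ terms of $\tilde f_0,\dots,\tilde f_k$. Then
$$\tilde x_k=(1-\nu)\sum_{j\ge1}\nu^{j-1}X_j.$$
These weights form a probability distribution with mean $L$. By (13) and Jensen's inequality,
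$$\|\tilde x_k\|_2\le4\sqrt{\tau L}\,\|\tilde f\|\lesssim\sqrt H.$$
Also $\|Dg\|_\infty\le2\|\tilde g\|_\infty\lesssim\sqrt{HL}$. So the martingale $\gamma(1-\sigma)\sum_{k<n}\tilde x_k(Dg)_{k+1}$ is $\lesssim(1-\sigma)H\sqrt{Ln}$.

Adding the three estimates proves the lemma. ∎

**Proposition 2.** Choose the basis so that $M=I$. Then $V_\sigma=\lim_n\mathbb E|A^{-1}N_n|^2/n$.

The $i$-th coordinate of $A^{-1}e_k$ is the trace of $f^{(i)}=(A^{-1}\phi)_i$. By Lemma 1(a), $\|A^{-1}\|\le H/L$, so
$$\mathcal E(f^{(i)})=(A^{-1})_{ii}\le H/L.$$
In particular, (16) gives $|A^{-1}e_k|\lesssim H$.

Apply Lemma 3 to each $f^{(i)}$ with $g=q$, which Lemma 2(a) allows. The term $\langle f^{(i)},\varepsilon\rangle$ vanishes by (2). The vector $(L\bar f^{(i)})_i=LA^{-1}\bar\phi$ is the coefficient vector of $U$, so it has length $\|U\|$. Dividing by $\sqrt n$, letting $n\to\infty$, and using $p\le K^2+1$, we get
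$$\big|\sqrt{V_\sigma}-\gamma(1-\sigma)\|U\|\,\|Dq\|\big|\lesssim H\big(1+(1-\sigma)\sqrt L\big).$$
Finally, Lemma 2 gives $\|U\|\le H$ and $\|Dq-\bar rDU\|\le\tau$. ∎

## Appendix E: Proof of Theorem 2

**Part (a).** The function $\hat q_\sigma$ does not depend on the basis of $\mathcal Q$. Choose a basis with $A+A^\top=2I$, so that $\mathcal E(\Phi\theta)=|\theta|^2$. Put
$$\Delta=\frac{1+(1-\sigma)\sqrt{HL}}{\sqrt n}+\frac{\sqrt{HL}}n.$$
The explicit martingale in Lemma 3 has root mean square $\lesssim(1-\sigma)H\sqrt{HLn}$. Hence, under the hypotheses of that lemma,
$$\Big\|\frac1n\sum_{k<n}x_k\delta_k^\sigma(g)-\langle f,\varepsilon\rangle\Big\|_2\lesssim H\Delta.$$
Let $f$ be $\sqrt{H/L}$ times a basis function. First take zero rewards, with $g$ equal to $\sqrt{HL}$ times a basis function. Then take the actual rewards, with $g=q$. Summing over coordinates gives
$$\mathbb E\|\hat A-A\|_F^2\lesssim\Delta^2,\qquad\mathbb E|\hat b-\hat A\theta^*|^2\lesssim HL\,\Delta^2.$$
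If $\|\hat A-A\|_F\le\frac12$, then $\hat A$ is invertible with $\|\hat A^{-1}\|\le2$. On this event, Lemma 1(a) gives
$$\|\hat q_\sigma-q\|\le2\sqrt{H/L}\,|\hat b-\hat A\theta^*|.$$
Markov's inequality now gives $\Pr(\|\hat q_\sigma-q\|>tH)\lesssim\Delta^2/t^2$.

**Part (b).** Fix $g=Dg$ with $\|g\|=1$, and put $u=\sqrt{n/(HL)}\to0$. Use (4) with
$$y=\frac1{1+u},\qquad\psi=\sqrt{uL/H}\;g.$$
Here $K=\|g\|_\infty$ is fixed, $q^\pi=H$, and $q=Hy(1+\psi)$. Thus $\|q-q^\pi\|/H\to0$. Since $n\gg\sqrt{HL}$, part (a) proves the claim for $\hat q_1$.

For σ < 1, apply Lemma 3 to the pair $(Hy/L)\phi$ and $q$, and divide by $nHy$. Since $Dq=y\sqrt{uHL}\,g$ and $n\gg\sqrt{HL}\ge L$,
$$\frac{\hat b-\hat A\theta^*}{L}=-\frac{\gamma(1-\sigma)y}{\sqrt u}\cdot\frac1{\sqrt n}\sum_{k=1}^n(1-\nu^k)g_k+o_P(1).$$
The normalized sum converges in law to $\mathcal N(0,1)$. This follows from the martingale central limit theorem, because the terms involving $\nu^k$ contribute variance at most $L/n\to0$. Therefore $|\hat b-\hat A\theta^*|/L\to\infty$ in probability.

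Eventually $0<\phi\le2$, so $0<\hat b\le2L$. It follows that $|\hat A\theta^*/\hat b|\to\infty$, and hence $\hat\theta_n/\theta^*\to0$, in probability. Thus $\|\hat q_\sigma\|/H\to0$, which proves the second limit. ∎
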